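\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Act}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Strategyproof Matching of Roommates\\ and Repeated Rooms in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider assigning $2n$ agents, in pairs, to $n$ rooms when an agent is satisfied only if she likes both her roommate and her room. For these binary Leontief utilities, Hosseini, Narang and Roy gave a strategyproof mechanism that is optimal but takes exponential time, and one that takes polynomial time but guarantees only a third of the optimal welfare. We show that this gap essentially disappears when rooms come in identical copies. Suppose that rooms are divided into public types, that agents care about a room only through its type, and that every type has at least $C\eps^{-5}\ln n$ rooms, for an absolute constant $C$. We give a randomized polynomial-time mechanism without money that is \emph{exactly} strategyproof in expectation and obtains a $1-\eps$ fraction of the optimal welfare in expectation. For fixed $\eps$, the number of types may be of order $n/\ln n$. Each agent may approve an arbitrary set of (roommate, room type) pairs, and exact optimization remains NP-hard. The main ingredient is a way to turn differentially private prices into exact incentives when every assignment is shared by two strategic agents. The case in which all rooms are distinct remains open.
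\end{abstract}

\section{Introduction}

A housing office with $n$ double rooms and $2n$ students must decide who lives with whom, and where. The first question is the roommates problem of Gale and Shapley~\cite{GS62}. Chan et al.~\cite{CHLZZ16} added preferences over rooms, which makes the problem three-dimensional. Hosseini, Narang and Roy~\cite{HNR24} proposed treating the roommate and the room as complements, and asked whether agents can be induced to report their preferences truthfully.

For binary valuations they found that incentives alone cost nothing: with suitable tie-breaking, choosing a matching of maximum welfare is strategyproof. Finding that matching is NP-hard, however, and their best polynomial-time strategyproof mechanism is a greedy rule with ratio $1/3$. They asked for polynomial-time strategyproof mechanisms with better guarantees. The question behind this is whether one can have truthfulness, nearly optimal welfare and efficient computation at once.

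\paragraph{Repeated Rooms.}
People are unique, but rooms usually are not. A student chooses a building, a floor plan and a price band, and many rooms fit the description. We study markets in which each such \emph{room type} has at least $B$ copies, where $B$ may be as small as a multiple of $\ln n$. Nothing is assumed about who likes whom. Repetition does not rescue the known mechanisms. The optimum is still NP-hard, and the greedy rule still loses a factor of three (Section~\ref{sec:limits}).

\paragraph{Prices and Shared Outcomes.}
Repetition suggests putting a virtual price on each room type, which leaves an ordinary matching problem among the agents. Prices must respond to demand, so an agent can move them a little, and the result is only approximately strategyproof. The usual remedy is to give each agent prices computed without her report. Here this is not enough. Two roommates receive the same outcome, so they cannot face different prices, and the mechanism cannot cancel the assignment of one without affecting the other.

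\subsection{Our Contribution}

We show that all three goals are compatible in markets with repeated rooms. Table~\ref{tab:results} compares our result with the earlier ones.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{Distinct rooms} & \textbf{At least $C\eps^{-5}\ln n$ rooms per type}\\
\midrule
\textbf{Maximum welfare} & APX-hard$^*$ & NP-hard (Prop.~\ref{prop:hard})\\
\textbf{SP, exponential time} & $1^*$ & $1^*$\\
\textbf{SP, greedy} & $1/3^*$ & $1/3^*$, tight (Prop.~\ref{prop:greedy})\\
\textbf{SP in expectation, polytime} & not improved here & $\boldsymbol{1-\eps}$ \textbf{(Thm.~\ref{thm:main})}\\
\bottomrule
\end{tabular}
\caption{Welfare ratios of strategyproof (SP) mechanisms under binary Leontief utilities, for fixed $\eps>0$. Entries marked $*$ are from~\cite{HNR24}.}
\label{tab:results}
\end{table}

\paragraph{Main Result.}
If every room type has at least $C\eps^{-5}\ln n$ copies, a randomized polynomial-time mechanism is exactly strategyproof in expectation and has expected welfare at least $(1-\eps)\OPT$ (Theorem~\ref{thm:main}). It uses no payments, always outputs a complete matching, and is immune both to hidden approvals and to invented ones. For an arbitrary market with $\tau$ room types, it follows that the expected loss can be kept to $\eps\,\OPT+O(\tau\eps^{-5}\ln n)$ (Corollary~\ref{cor:additive}).

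\paragraph{Social Welfare.}
We draw prices from the exponential mechanism applied to a Lagrangian dual, and compute a randomly perturbed maximum-weight matching at those prices. Integration by parts shows that the average of these matchings respects all room capacities and is nearly optimal (Section~\ref{sec:prices}).

\paragraph{Strategyproof Mechanisms.}
The probability that agents $i$ and $j$ share a room is computed from prices that ignore \emph{both} of their reports. An agent then has no influence on any price distribution that concerns her. In exchange, her possible roommates carry slightly different weights, so her preferences are in effect no longer binary. We design the random perturbations so that truthful reporting remains exactly optimal under such nearly binary preferences (Section~\ref{sec:fractional}). This is the main new step.

\paragraph{Computation and Algorithms.}
The resulting fractional matching can be estimated and rounded with inverse-polynomial error. A rarely used lottery that strictly rewards honesty absorbs this error (Section~\ref{sec:mechanism}).

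\subsection{Related Work}

The model is due to Hosseini, Narang and Roy~\cite{HNR24}. Their ratio $1/3$ is the best published polynomial-time strategyproof guarantee that we know for it. Without incentives, the weighted $3$-set packing algorithm of Wang, Yu and Yu~\cite{WYY26} gives $2/3-\eps$. With logarithmically many copies of each room, the rounding of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ11} gives $1-\eps$, again without incentives. Our rounding lemma is a variant of their method of cutting alternating paths.

The tension between truthfulness and computation also arises in barter exchange with cycles of length at most $k$. There, Emek and Shpiro~\cite{ES24} obtain ratio $1/(k-1+\eps)$ by a truthful local search. Designing a truthful fractional rule and then implementing its marginals goes back to Lavi and Swamy~\cite{LS11}, and without money to Dughmi and Ghosh~\cite{DG10}.

McSherry and Talwar~\cite{MT07} introduced the exponential mechanism and observed that differential privacy implies approximate truthfulness. Hsu, Huang, Roth and Wu~\cite{HHRW16} compute private Lagrangian prices for convex programs that separate across agents once prices are fixed. They obtain approximate truthfulness using payments. Our problem does not separate, because agents also compete for each other.

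Nissim, Smorodinsky and Tennenholtz~\cite{NST12} reach exact truthfulness by mixing a private mechanism with one that punishes lies. This requires the punishment to exceed the possible gain. Our punishment is only guaranteed to be inverse polynomial in $n$, whereas our privacy parameter is of order $1/\ln n$ for fixed $\eps$. We therefore use their idea only to remove sampling error. We also use the classical connection between Gumbel noise and logit choice~\cite{McF74}, applied inside a combinatorial optimization as in~\cite{PY11}.

\section{Model}

There is a set $\N$ of $2n$ agents and there are $n\ge2$ rooms. The rooms are publicly partitioned into a set $T$ of $\tau$ \emph{types}. Type $t$ has $B_t$ rooms, and $B=\min_tB_t$. A \emph{roommate matching} places every agent in one room and exactly two agents in every room. The model of~\cite{HNR24} is the case $B_t=1$ for all $t$.

\paragraph{Binary Utilities.}
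An \emph{option} of agent $i$ is a pair $(j,t)\in(\N\setminus\{i\})\times T$. She privately knows a set $A_i$ of approved options. Her utility $u_i(\mu)$ is $1$ if her roommate and room type under $\mu$ form an option in $A_i$, and is $0$ otherwise. Binary Leontief utilities $\min\{v_i(j),\widehat v_i(t)\}$ are the special case in which $A_i$ is a product set. Our positive results allow arbitrary sets $A_i$, and our negative results use only product sets.

\paragraph{Social Welfare.}
The welfare of $\mu$ is $\sum_iu_i(\mu)$. Its maximum over all roommate matchings is $\OPT$.

\paragraph{Incentives and Strategyproofness.}
A randomized mechanism $M$ maps a reported profile $A=(A_i)_{i\in\N}$ to a random roommate matching.

\begin{definition}[Strategyproofness in expectation]
$M$ is strategyproof in expectation if, for every profile $A$, agent $i$ and report $A_i'$,
\[
\E\,u_i(M(A))\ \ge\ \E\,u_i(M(A_i',A_{-i})),
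\]
where $u_i$ is determined by $A_i$ and the expectation is over the coins of $M$.
\end{definition}

Since utilities are binary, this says that no lie increases an agent's probability of being satisfied. No assumption about her attitude to risk is involved.

\section{Social Welfare Guarantees}

We first check that repeated rooms do not help the known mechanisms. We then construct a nearly optimal fractional matching, leaving incentives to Section~\ref{sec:sp}.

\subsection{Maximal Matchings and Computational Complexity}\label{sec:limits}

The Triangle-then-L mechanism of~\cite{HNR24} repeatedly fixes an available pair and room of highest welfare, with arbitrary tie-breaking.

\begin{proposition}\label{prop:greedy}
For every $B$, there are a binary Leontief instance with $B$ rooms per type and a tie-breaking order for which Triangle-then-L obtains only $\OPT/3$.
\end{proposition}

\begin{proof}
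Take three types and $B$ disjoint copies of the following six agents. The mutual friendships are $a_1a_2$, $a_3a_4$, $a_5a_6$ and $a_1a_3$. Type $1$ is liked by $a_1,a_2$, type $2$ by $a_3,a_4$, and type $3$ by $a_1,a_3,a_5,a_6$. All $6B$ agents can be satisfied. If every pair $a_1a_3$ is first given a room of type $3$, nobody else can be satisfied, and the welfare is $2B$.
\end{proof}

\begin{proposition}\label{prop:hard}
For every fixed $c\in(0,1)$, maximizing welfare under binary Leontief utilities is NP-hard even when $B\ge n^{1-c}$.
\end{proposition}

\begin{proof}
The problem with distinct rooms is NP-hard~\cite{HNR24}. Take such an instance, with $n_0$ rooms and optimum $\OPT_0$. Turn each room into a type with $B$ copies. For each type, add $B-1$ pairs of new agents who like only each other and that type. No original agent likes a new agent.

The new optimum is at least $\OPT_0+2(B-1)n_0$. Conversely, take any matching. For each type, mark one room containing a satisfied original agent, if there is one. Marked rooms contain only original agents and have distinct types, so together they contribute at most $\OPT_0$. The unmarked rooms of a type contribute at most $2(B-1)$: either there are $B-1$ of them, or only the $2(B-1)$ new agents of that type can be satisfied in them. Hence the new optimum equals $\OPT_0+2(B-1)n_0$. Take $B=n_0^{\lceil1/c\rceil}$.
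\end{proof}

\subsection{Welfare Approximation via Random Prices}\label{sec:prices}

\paragraph{Parameters.}
Fix $\gamma\le1/100$ with $1/\gamma$ an integer, and set
\[
\sigma=\frac{\gamma}{5\lceil\ln n\rceil},\qquad \delta=\frac{\gamma\sigma}{20},\qquad c_t=(1-20\gamma)B_t .
\]
From here through the proof of Theorem~\ref{thm:main}, and in the appendix, we assume
\begin{equation}\label{eq:supply}
n\ \ge\ B\ \ge\ C_1\gamma^{-5}\ln n
\end{equation}
for a sufficiently large absolute constant $C_1$. In particular, $n$ is large, $\gamma n\ge C_1\ln n$, and $\delta\gamma^2B\ge10/\gamma$.

Fix a set of $\lceil42\gamma n\rceil$ \emph{helpers}, whose reports will be ignored. The remaining agents form the set $\Act$ of \emph{active} agents. Note that
\begin{equation}\label{eq:slack}
\textstyle\sum_tc_t-|\Act|/2\ \ge\ \gamma n .
\end{equation}

\paragraph{Configurations.}
A \emph{triple} $e=(\{i,j\},t)$ consists of two active agents and a type $t(e)=t$. Its weight $w_A(e)\in\{0,1,2\}$ is the number of its members who approve it under $A$. There are at most $2n^3$ triples, and at most $2n^2$ contain a given agent.

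A \emph{configuration} $\Pi$ is a set of triples with no agent in common. An active agent in none of them is \emph{single}. Let $\ell_t(\Pi)$ be the number of triples of type $t$ in $\Pi$. A configuration need not respect the room supplies.

\paragraph{Perturbations.}
We use two kinds of random variables, all mutually independent.
\begin{itemize}
\item Each triple $e$ has a standard Gumbel variable $\xi_e$, so $\Pr[\xi_e\le x]=\exp(-e^{-x})$.
\item Each active agent $i$ has a \emph{reserve} $h_i$. With probability $\gamma$ she is \emph{flagged} and $h_i$ is uniform on $[-\gamma,4]$. Otherwise $h_i=-\gamma$.
\end{itemize}
Let $X=(\max_e\sigma|\xi_e|-\gamma)_+$. Since $\Pr[|\xi_e|>x]\le2e^{-x}$ and $e^{-\gamma/\sigma}\le n^{-5}$,
\begin{equation}\label{eq:noise}
\Pr[X>0]\le4/n^2\qquad\text{and}\qquad\E X\le4\sigma/n^2 .
\end{equation}
For a price vector $p\in\mathbb R_{\ge0}^T$, define
\[
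\val_{A,p}(\Pi)=\sum_{e\in\Pi}\bigl(w_A(e)-p_{t(e)}+\sigma\xi_e\bigr)+\sum_{i\text{ single in }\Pi}h_i .
\]
Let $\Pi_A(p)$ be the maximizer, which is almost surely unique. Finding it is a maximum-weight matching problem~\cite{Edm65}: give each pair its best type, and subtract the two reserves.

\paragraph{Prices.}
Define the dual function and the price density by
\[
g_A(p)=\sum_tc_tp_t+\E_{\xi,h}\max_\Pi\val_{A,p}(\Pi),\qquad \pi_A(p)\propto e^{-\delta g_A(p)}\quad\text{on }\mathbb R_{\ge0}^T .
\]
The expectation lies in $[-n,9n]$. For the lower bound, leave everyone single. For the upper bound, each agent contributes at most $4$, and the noise contributes at most $n(\gamma+\E X)\le n$. Thus $\pi_A$ is well defined and has exponential tails.

The function $g_A$ is convex. Since the maximizer is almost surely unique, $g_A$ is also differentiable, with $\partial_tg_A(p)=c_t-\E\,\ell_t(\Pi_A(p))$. Prices are always drawn independently of $(\xi,h)$. Put
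\[
y_e(A)=\int\pi_A(p)\,\Pr[e\in\Pi_A(p)]\,dp .
\]

For a set $S$ of agents, let $A^{-S}$ be the profile obtained by replacing their reports with the empty set. The next lemma is the usual privacy property of the exponential mechanism~\cite{MT07}.

\begin{lemma}\label{lem:private}
For all $A$, $S$ and $p$, we have $e^{-\delta|S|}\le\pi_{A^{-S}}(p)/\pi_A(p)\le e^{\delta|S|}$.
\end{lemma}

\begin{proof}
Erasing the reports of $S$ lowers the value of each configuration by an amount in $[0,|S|]$. The unnormalized density and its integral are therefore both multiplied by factors in $[1,e^{\delta|S|}]$.
\end{proof}

An individual configuration $\Pi_A(p)$ may violate the room supplies badly. On average it respects them and covers almost everyone.

\begin{lemma}\label{lem:feasible}
For every profile $A$,
\[
\sum_{e:\,t(e)=t}y_e(A)\le c_t\quad\text{for all }t,\qquad\text{and}\qquad|\Act|-2\sum_ey_e(A)\le3\gamma n .
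\]
\end{lemma}

\begin{proof}
Let $p\sim\pi_A$ and $\Pi=\Pi_A(p)$. Let $f_t$ be the marginal density of $p_t$. Since $\partial_t\pi_A=-\delta\,\pi_A\,\partial_tg_A$, integration by parts gives, for every Lipschitz function $\varphi$,
\begin{equation}\label{eq:parts}
\delta\,\E\bigl[\varphi(p_t)\,(c_t-\ell_t(\Pi))\bigr]=\varphi(0)f_t(0)+\E\,\varphi'(p_t).
\end{equation}
Taking $\varphi\equiv1$ proves the first claim.

The second claim bounds the expected number of single agents. By~\eqref{eq:slack}, raising all prices by $\gamma$ raises $g_A$ by at least $\gamma^2n$. Hence
\[
\Pr[\min_tp_t\ge\gamma]=\int_{p\ge0}\pi_A(p+\gamma\mathbf 1)\,dp\le e^{-\delta\gamma^2n}\le\gamma/10 .
\]
Suppose that $\min_tp_t<\gamma$ and $X=0$. Then at most one unflagged agent is single. Indeed, pairing two of them in a cheapest type would raise the value by more than $2\gamma-\gamma-\gamma=0$. By~\eqref{eq:noise}, the expected number of single agents is therefore at most $2\gamma n+1+2n(\gamma/10+4/n^2)\le3\gamma n$.
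\end{proof}

We now bound the welfare. Some care is needed because $\OPT$ may be much smaller than $n$, so we cannot afford to lose $\gamma$ on every triple.

\begin{lemma}\label{lem:welfare}
Let $O$ be a configuration with $\ell_t(O)\le B_t$ for all $t$. Then
\[
\sum_ew_A(e)\,y_e(A)\ \ge\ (1-38\gamma)\sum_{e\in O}w_A(e).
\]
\end{lemma}

\begin{proof}
Write $w=w_A$, and extend $w$ additively to sets of triples. We may assume that $O$ is nonempty and that all its triples have positive weight, so $1\le|O|\le w(O)$. Let $p\sim\pi_A$ and $\Pi=\Pi_A(p)$. Put $q_t=(p_t-3\gamma)_+$, and write $q(F)=\sum_{e\in F}q_{t(e)}$ for a set $F$ of triples. Obtain $O'$ by keeping each triple of $O$ independently with probability $1-20\gamma$.

Let $D$ be the set of triples of $\Pi$ that share an agent with $O'$, so $|D|\le2|O'|$. Replacing $D$ by $O'$ yields another configuration. This makes at most $|D|$ agents newly single, each with reserve at least $-\gamma$. The reserves that are forfeited total at most $H:=\sum_{i\text{ in }O}(h_i)_+$. Since $\Pi$ is optimal,
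\[
\sum_{e\in D}\bigl(w(e)-p_{t(e)}+\sigma\xi_e\bigr)+H\ \ge\ \sum_{e\in O'}\bigl(w(e)-p_{t(e)}+\sigma\xi_e\bigr)-\gamma|D| .
\]
Using $q_t\le p_t\le q_t+3\gamma$ and $\sigma|\xi_e|\le\gamma+X$, we get
\[
w(D)-q(D)\ \ge\ w(O')-q(O')-8\gamma|O|-X(|D|+|O'|)-H .
\]
Dissolving a triple $e\in\Pi$ cannot raise the value, so $w(e)-p_{t(e)}+\sigma\xi_e\ge-2\gamma$. Together with $w(e)\ge0$, this gives $w(e)-q_{t(e)}\ge-X$. Adding these inequalities for $e\in\Pi\setminus D$ yields
\begin{equation}\label{eq:exchange}
w(\Pi)\ \ge\ w(O')+\bigl(q(\Pi)-q(O')\bigr)-8\gamma|O|-2nX-H .
\end{equation}

It remains to bound the price term. Taking $\varphi(x)=(x-3\gamma)_+$ in~\eqref{eq:parts} gives $\E[q_t\ell_t(\Pi)]\ge c_t\E q_t-1/\delta$. The left side is nonnegative, so the inequality remains true if the right side is multiplied by $\ell_t(O)/B_t\in[0,1]$. Thus
\[
\E[q_t\ell_t(\Pi)]\ \ge\ (1-20\gamma)\,\ell_t(O)\,\E q_t-\frac{\ell_t(O)}{\delta B_t}\ \ge\ \E[q_t\ell_t(O')]-\gamma\,\ell_t(O).
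\]
Summing over $t$ gives $\E[q(\Pi)-q(O')]\ge-\gamma|O|$. Moreover, $\E H\le8\gamma|O|$ and $2n\,\E X\le\gamma\le\gamma|O|$. Taking expectations in~\eqref{eq:exchange}, we obtain $\E\,w(\Pi)\ge(1-20\gamma)w(O)-18\gamma|O|\ge(1-38\gamma)w(O)$.
\end{proof}

\section{Strategyproof Mechanisms}\label{sec:sp}

We first modify $y$ slightly to make it exactly strategyproof. We then implement the modified vector by a lottery over complete matchings.

\subsection{A Strategyproof Fractional Matching}\label{sec:fractional}

For a triple $e=(\{i,j\},t)$, define
\begin{equation}\label{eq:x}
x_e(A)=e^{-2\delta}\int\pi_{A^{-\{i,j\}}}(p)\,\Pr[e\in\Pi_A(p)]\,dp .
\end{equation}
The prices ignore the two members of the triple, whereas the matching at those prices uses all reports. Different pairs use different price distributions. Nevertheless, Lemma~\ref{lem:private} gives
\begin{equation}\label{eq:sandwich}
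(1-\gamma)\,y_e(A)\ \le\ e^{-4\delta}y_e(A)\ \le\ x_e(A)\ \le\ y_e(A).
\end{equation}
So $x$ inherits the feasibility of $y$ and almost all of its welfare.

Fix an active agent $i$. For a triple $e$ containing her, let $u_i(e)\in\{0,1\}$ be her true utility for it. If she receives no triple, she will get a fallback lottery. Its true value $b\in[0,1]$ is unknown to the mechanism, and her gain from $e$ is $u_i(e)-b$. The key lemma says that, at fixed prices, honesty remains optimal even when these gains are slightly distorted.

\begin{lemma}\label{lem:robust}
Fix $p$, $A_{-i}$ and $b\in[0,1]$. For each triple $e$ containing $i$, fix $\rho_e\in[1-2\delta,1]$. Then
\[
U=\sum_{e\ni i}\rho_e\,(u_i(e)-b)\,\Pr\bigl[e\in\Pi_{(A_i',A_{-i})}(p)\bigr]
\]
is maximized over all reports $A_i'$ by the truthful report.
\end{lemma}

\begin{proof}
Condition on the reserves of the other agents and on $\xi_e$ for all triples not containing $i$. We prove the claim under every such conditioning.

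\paragraph{Choice probabilities.}
For $S\subseteq\Act\setminus\{i\}$, let $\Phi(S)$ be the largest value of a configuration on the agents of $S$ alone. For $e=(\{i,j\},t)$, let
\[
s_e=\mathbf 1[(i,t)\in A_j]-p_t+\Phi(\Act\setminus\{i,j\})-\Phi(\Act\setminus\{i\}).
\]
This does not depend on $i$'s report. Since $j$ can be left single and $h_j\ge-\gamma$, we have $s_e\le1+\gamma$.

Let $a_e\in\{0,1\}$ indicate whether $i$ reports approving $e$. Up to the common term $\Phi(\Act\setminus\{i\})$, the best configuration containing $e$ has value $s_e+a_e+\sigma\xi_e$. The best configuration leaving $i$ single has value $h_i$. Put
\[
z_e=\exp\bigl((s_e+a_e)/\sigma\bigr),\qquad Z=\sum_{e\ni i}z_e,\qquad W=\max_{e\ni i}\,(s_e+a_e+\sigma\xi_e).
\]
The variables $\exp(-\xi_e)/z_e$ are independent and exponential, with rates $z_e$. Their minimum $\exp(-W/\sigma)$ is exponential with rate $Z$. Independently of its value, it is attained at $e$ with probability $z_e/Z$. Therefore
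\[
\Pr[e\text{ is chosen}]=\frac{z_e}{Z}\,G(Z),\qquad G(Z)=\Pr[W>h_i]=\E_{h_i}\bigl[1-\exp(-Ze^{-h_i/\sigma})\bigr].
\]
We now allow each $a_e$ to range over $[0,1]$. Throughout this range, $Z\le2n^2e^{(2+\gamma)/\sigma}\le e^{3/\sigma}$.

\paragraph{The elasticity of $G$.}
We claim that $\eta:=ZG'(Z)/G(Z)$ lies in $[2\delta,1]$. The upper bound holds because $G$ is concave and $G(0)=0$.

For the lower bound, let $f$ be the density of $W$. Differentiating gives $ZG'(Z)=\sigma\,\E f(h_i)$. The flagged case gives $h_i$ a density of at least $\gamma/5$ on $[-\gamma,4]$, so
\[
ZG'(Z)\ \ge\ \frac{\gamma\sigma}{5}\,\Pr[-\gamma<W\le4].
\]
Let $r=Ze^{-3/\sigma}\le1$. Then $\Pr[W>-\gamma]\ge\Pr[W>3]=1-e^{-r}\ge r/2$, whereas $\Pr[W>4]\le re^{-1/\sigma}\le r/4$. Hence
\[
\Pr[-\gamma<W\le4]\ \ge\ \tfrac12\Pr[W>-\gamma]\ \ge\ \tfrac12G(Z).
\]
This gives $\eta\ge\gamma\sigma/10=2\delta$.

\paragraph{Monotonicity.}
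Put $v_e=\rho_e(u_i(e)-b)$ and $\bar v=\sum_ez_ev_e/Z$. Then $\bar v\in[-b,1-b]$ and $U=G(Z)\,\bar v$. Differentiating,
\[
\frac{\partial U}{\partial z_e}=\frac{G(Z)}{Z}\bigl(v_e-(1-\eta)\bar v\bigr).
\]
If $u_i(e)=1$, then $v_e\ge(1-2\delta)(1-b)\ge(1-\eta)(1-b)\ge(1-\eta)\bar v$. If $u_i(e)=0$, then $v_e\le-(1-2\delta)b\le-(1-\eta)b\le(1-\eta)\bar v$.

Thus, on the whole range, $U$ is nondecreasing in $a_e$ for truly approved triples and nonincreasing in $a_e$ for all others. It is maximized at $a_e=u_i(e)$.
\end{proof}

\begin{theorem}\label{thm:fractional}
For every active agent $i$, every $A_{-i}$ and every $b\in[0,1]$, the truthful report maximizes $\sum_{e\ni i}(u_i(e)-b)\,x_e(A_i',A_{-i})$ over all reports $A_i'$.
\end{theorem}

\begin{proof}
The profiles $A^{-\{i\}}$ and $A^{-\{i,j\}}$ do not depend on $i$'s report. For $e=(\{i,j\},t)$, put
\[
\rho_e(p)=e^{-\delta}\,\frac{\pi_{A^{-\{i,j\}}}(p)}{\pi_{A^{-\{i\}}}(p)} .
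\]
By Lemma~\ref{lem:private}, $\rho_e(p)\in[e^{-2\delta},1]\subseteq[1-2\delta,1]$. By~\eqref{eq:x}, the sum in the statement equals
\[
e^{-\delta}\int\pi_{A^{-\{i\}}}(p)\sum_{e\ni i}\rho_e(p)\,(u_i(e)-b)\,\Pr\bigl[e\in\Pi_{(A_i',A_{-i})}(p)\bigr]\,dp .
\]
By Lemma~\ref{lem:robust}, the truthful report maximizes the integrand for every $p$.
\end{proof}

\subsection{A Polynomial Time Strategyproof Mechanism}\label{sec:mechanism}

We need two subroutines. Their proofs are in Appendix~\ref{app:omitted}.

\begin{lemma}[Sampling]\label{lem:sample}
Given profiles $A$ and $A'$, one can draw in polynomial time a configuration whose law is within total variation distance $n^{-13}$ of the law of $\Pi_A(p)$, where $p\sim\pi_{A'}$.
\end{lemma}

Let $m$ be the least power of two that is at least $n^{25}$.

\begin{lemma}[Rounding]\label{lem:round}
There are a number $\lambda\in[1-\gamma,1]$, depending only on $n$ and $\gamma$, and a polynomial-time procedure with the following properties. It takes $m$ configurations, in which each triple $e$ occurs with frequency $\hat y_e$, and returns a random configuration $\Pi$ with $\Pr[e\in\Pi]=\lambda\hat y_e$ for all $e$. If $\sum_{e:\,t(e)=t}\hat y_e\le(1-19\gamma)B_t$ for all $t$, then with probability at least $1-n^{-12}$,
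\[
\ell_t(\Pi)\le(1-18\gamma)B_t\quad\text{for all }t,\qquad\text{and}\qquad|\Pi|\ge\sum_e\hat y_e-3\gamma n .
\]
\end{lemma}

\paragraph{Overview of Mechanism.}
Algorithm~\ref{alg:main} sets aside random helpers and a few rooms of each type. It samples configurations, merges them into one, and thins the result so that its marginals are very close to $\lambda x$. Each active agent who is left over joins a random helper in a random reserved room. With small probability the mechanism instead runs an \emph{audit}, which plays the role of the commitment mechanism of~\cite{NST12}.

\begin{algorithm}[t]
\small
\KwIn{A profile $A$ and a parameter $\gamma$ satisfying~\eqref{eq:supply}}
\KwOut{A roommate matching}
\textbf{Audit.} With probability $\gamma$, draw a uniform agent $i$ and two independent uniform options $o_1,o_2$ of hers. Give her $o_1$ if $o_1\in A_i$, and $o_2$ otherwise. Complete the matching by a fixed rule that reads no reports, and return it\;
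Choose $\lceil42\gamma n\rceil$ helpers uniformly at random. Reserve $\lceil15\gamma B_t\rceil$ fixed rooms of each type $t$\;
Using Lemma~\ref{lem:sample}, draw $m$ independent samples of $\Pi_A(p)$ with $p\sim\pi_A$. Let $\hat y_e$ be the frequency of $e$\label{line:y}\;
For each active pair $\{i,j\}$, draw $m$ independent samples of $\Pi_A(p)$ with $p\sim\pi_{A^{-\{i,j\}}}$. For each triple $e$ on this pair, let $\hat x_e$ be $e^{-2\delta}$ times its frequency\;
Apply Lemma~\ref{lem:round} to the samples of line~\ref{line:y} to obtain $\Pi$\;
Keep each $e\in\Pi$ independently with probability $k_e=\operatorname{median}\{1-\gamma,\ \hat x_e/\hat y_e,\ 1\}$\label{line:thin}\;
If $\Pi$ does not fit in the unreserved rooms, or more than $15\gamma n$ active agents are single, return a fixed matching\label{line:check}\;
Place the pairs of $\Pi$ in unreserved rooms of their types\;
Assign the single agents to helpers and to reserved rooms by two independent uniform injections\;
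Place the remaining helpers in the remaining rooms by a fixed rule that reads no reports\;
\caption{Pair-Blind Pricing Mechanism}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\eps\in(0,1)$, and suppose that every room type has at least $C\eps^{-5}\ln n$ rooms. Then there is a randomized mechanism that runs in time polynomial in $n$, is strategyproof in expectation, and has expected welfare at least $(1-\eps)\OPT$. This holds for arbitrary sets of approved options, and in particular for binary Leontief utilities.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $\gamma=1/\lceil100/\eps\rceil$. For large enough $C$, condition~\eqref{eq:supply} holds. There are at least $15\gamma n$ helpers and at least $15\gamma n$ reserved rooms, so the injections exist. Every room filled before the last line has two occupants, so the remaining helpers exactly fill the remaining rooms. The output is therefore always a roommate matching.

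\medskip\noindent\textbf{Accuracy:}
Fix any reported profile. Condition on the audit not being run, and on the set of helpers. By Lemma~\ref{lem:sample} and Hoeffding's inequality, with probability at least $1-n^{-12}$,
\begin{equation}\label{eq:accurate}
|\hat y_e-y_e|\le n^{-12}\quad\text{and}\quad|\hat x_e-x_e|\le n^{-12}\qquad\text{for all }e .
\end{equation}
Suppose that~\eqref{eq:accurate} holds. By Lemma~\ref{lem:feasible}, the total of $\hat y$ on type $t$ is at most $c_t+1\le(1-19\gamma)B_t$. So the two bounds of Lemma~\ref{lem:round} hold, except with probability $n^{-12}$. The first shows that $\Pi$ fits, because at most $16\gamma B_t$ rooms of type $t$ are reserved.

Line~\ref{line:thin} deletes at most $2\gamma n$ triples, except with probability $e^{-\gamma n/3}\le n^{-12}$. By Lemma~\ref{lem:feasible}, the number of single agents is then at most
\[
|\Act|-2\Bigl(\sum_ey_e-1-3\gamma n-2\gamma n\Bigr)\le13\gamma n+2\le15\gamma n .
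\]
Hence line~\ref{line:check} returns the fixed matching with probability at most $3n^{-12}$.

After line~\ref{line:thin}, the triple $e$ is present with probability $\lambda\,\E[k_e\hat y_e]$, where $k_e\hat y_e$ is read as $0$ if $\hat y_e=0$. The product $k_e\hat y_e$ is the median of $(1-\gamma)\hat y_e$, $\hat x_e$ and $\hat y_e$. By~\eqref{eq:sandwich}, $x_e$ is the median of $(1-\gamma)y_e$, $x_e$ and $y_e$. Under~\eqref{eq:accurate}, these medians differ by at most $n^{-12}$. So $e$ is present with probability within $2n^{-12}$ of $\lambda x_e$.

For an active agent $i$, let $b_i$ be her true expected utility for a uniform helper and an independent uniform reserved room. This number does not depend on any report. She belongs to at most $2n^2$ triples, so her expected utility is within $4n^{-10}+3n^{-12}\le n^{-9}$ of
\begin{equation}\label{eq:ideal}
b_i+\lambda\sum_{e\ni i}(u_i(e)-b_i)\,x_e .
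\end{equation}

\medskip\noindent\textbf{Strategyproofness:}
Let agent $i$ have true set $A_i$ and report $A_i'\ne A_i$. If she approves all of her options or none of them, her utility is constant. So assume that she has an approved option $o^+$ and an unapproved option $o^-$.

Suppose that the audit is not run. If $i$ is a helper, her report is never read. If she is active, honesty maximizes~\eqref{eq:ideal} by Theorem~\ref{thm:fractional}. In either case the lie gains at most $2n^{-9}$.

If another agent is audited, $i$'s report is not read. If $i$ is audited, honesty gives her the better of $o_1$ and $o_2$, so the lie never gains. It also loses one unit on at least one draw. If it hides an approved option $o$, take $(o_1,o_2)=(o,o^-)$. If it adds an unapproved option $o$, take $(o_1,o_2)=(o,o^+)$. The expected loss from audits is therefore at least
\[
\gamma\cdot\frac1{2n}\cdot\frac1{(2n^2)^2}\ \ge\ n^{-6}\ >\ 2n^{-9}.
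\]
So the lie does not increase her expected utility.

\medskip\noindent\textbf{Welfare Guarantee:}
We may assume $\OPT\ge1$. Fix an optimal matching, and let $O$ be the configuration formed by its pairs of active agents and their room types. A given pair contains a helper with probability at most $43\gamma$. Hence $\E\,w_A(O)\ge(1-43\gamma)\OPT$.

Since $\lambda\sum_{e\ni i}x_e\le1$, expression~\eqref{eq:ideal} is at least $\lambda\sum_{e\ni i}u_i(e)x_e$. Sum over the active agents, and apply~\eqref{eq:sandwich} and Lemma~\ref{lem:welfare}. Given the helpers and no audit, the expected welfare is at least
\[
(1-\gamma)^2(1-38\gamma)\,w_A(O)-2n^{-8}.
\]
The audit has probability $\gamma$, and $2n^{-8}\le\gamma\,\OPT$. The overall expected welfare is therefore at least $(1-85\gamma)\OPT\ge(1-\eps)\OPT$.

\medskip\noindent\textbf{Running time:}
By~\eqref{eq:supply}, $1/\gamma\le n$. The mechanism makes polynomially many calls to the two subroutines. Its other numerical values and random choices can be implemented with exponentially small error. The margins above absorb this error. The degree of the polynomial does not depend on $\eps$.
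\end{proof}

Room types with few copies can simply be given away.

\begin{corollary}\label{cor:additive}
For every $\eps\in(0,1)$ and every market with $\tau$ room types, there is a polynomial-time mechanism that is strategyproof in expectation and has expected welfare at least
\[
(1-\eps)\OPT-6C\tau\eps^{-5}\ln n .
\]
In particular, if $\tau=o(n/\ln n)$, expected welfare $\OPT-o(n)$ is achievable.
\end{corollary}

\begin{proof}
The types with fewer than $C\eps^{-5}\ln n$ copies contain $r\le C\tau\eps^{-5}\ln n$ rooms in total. Fill them with $2r$ fixed agents. If any rooms remain, apply Theorem~\ref{thm:main} to the remaining market, with all reports restricted to it. This is strategyproof in expectation. The removed agents and rooms meet at most $3r$ rooms of an optimal matching, so the optimum falls by at most $6r$. For the last claim, take $\eps=(\tau\ln n/n)^{1/6}$.
\end{proof}

\section{Concluding Remarks}

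When each room type has $\omega(\ln n)$ copies, exact strategyproofness in expectation and polynomial running time together cost only a vanishing fraction of the welfare. The mechanism is a possibility result, and we have not tried to make its constants or its running time practical.

We have not settled the question of~\cite{HNR24} for distinct rooms, or for deterministic mechanisms. With distinct rooms, APX-hardness rules out a ratio arbitrarily close to $1$ under standard assumptions. The natural target there is the best ratio achievable without incentives. It would also be interesting to know whether a number of copies depending only on $\eps$ suffices. In our proof, the factor $\ln n$ arises both in the rounding and in the scale of the noise that makes Lemma~\ref{lem:robust} work.

\appendix
\section{Omitted Material from Section~\ref{sec:sp}}\label{app:omitted}

\subsection{Sampling}

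We use the following standard fact~\cite{AK91,LV07}. Given an evaluation oracle for a convex $L$-Lipschitz function $F$ on $[0,D]^\tau$, one can sample from the density proportional to $e^{-F}$, within total variation distance $\zeta$, in time polynomial in $\tau$, $D$, $L$ and $1/\zeta$.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $g=g_{A'}$ and $\zeta=n^{-14}$.

\paragraph{Restricting the prices.}
Recall that $g(p)-\sum_tc_tp_t\in[-n,9n]$. So $\pi_{A'}$ is at most $e^{10n}$ times the density of independent exponential variables with rates $\delta c_t\ge1$. Its mass outside $Q=[0,n^2]^T$ is therefore at most $ne^{10n-n^2}\le\zeta$.

\paragraph{Approximating the dual.}
Clip each $\xi_e$ to $[-n,n]$, and round all $\xi_e$ and $h_i$ to multiples of $2^{-n}$. This changes $g$ by an exponentially small amount, uniformly in $p$. The resulting random function $\max_\Pi\val_{A',p}(\Pi)$ is convex in $p$. It is $n$-Lipschitz in the maximum norm, and has absolute value $O(n^2)$.

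Define $\hat g$ by replacing the expectation in $g$ with an average of independent copies of this function. A grid of mesh $\zeta/n$ in $Q$ has $\exp(O(n\ln n))$ points. By Hoeffding's inequality and a union bound, polynomially many copies ensure that $\sup_Q|\hat g-g|=O(\zeta)$ with probability at least $1-\zeta$. In that case, the densities on $Q$ proportional to $e^{-\delta\hat g}$ and $e^{-\delta g}$ are within total variation distance $O(\zeta)$.

The function $\hat g$ is convex and $2n$-Lipschitz. It can be evaluated by computing polynomially many maximum-weight matchings. So the fact above lets us sample $p$ within distance $O(\zeta)$ of $\pi_{A'}$.

\paragraph{Computing the configuration.}
Draw fresh variables $(\xi,h)$, and compute $\Pi_A(p)$ with $p$, $\xi$ and $h$ rounded to multiples of $2^{-n}$. Rounding can change the maximizer only if, for some triple $e$, the best values with and without $e$ differ by $O(n2^{-n})$.

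We bound this probability as in the isolation lemma~\cite{MVV87}. Given all other variables, that difference is $\sigma\xi_e$ plus a constant, so it has density at most $1/\sigma$. A union bound over the triples gives probability $O(n^42^{-n}/\sigma)\le\zeta$. The total error is $O(\zeta)\le n^{-13}$.
\end{proof}

\subsection{Rounding}

As in~\cite{CVZ11}, we merge two matchings by cutting their union into short pieces. We arrange the merges in a balanced tree.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Place the $m$ configurations at the leaves of a complete binary tree of depth $d^*=\log_2m$. By~\eqref{eq:supply}, $d^*\le\gamma n$. For $0\le d<d^*$, let $K_d=2(d+1)^2/\gamma$. These are integers, and $\sum_d1/K_d\le\gamma$.

\paragraph{Merging.}
A node at depth $d$ merges the configurations $\Pi'$ and $\Pi''$ of its children as follows. View their triples as edges between agents, keeping both copies of any common triple. This multigraph consists of paths and cycles. List its edges component by component, in order along each component. Choose a uniform residue modulo $K_d$, and delete the edges whose positions have that residue.

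Each remaining component has fewer than $2K_d$ edges. The factor $2$ accounts for a piece that wraps around a cycle. For each remaining component, toss an independent fair coin, and keep either its edges from $\Pi'$ or its edges from $\Pi''$.

The result is a configuration, and each copy of an edge is kept with probability exactly $(1-1/K_d)/2$. The configuration $\Pi$ at the root therefore satisfies $\Pr[e\in\Pi]=\lambda\hat y_e$, where $\lambda=\prod_d(1-1/K_d)\ge1-\gamma$.

\paragraph{Concentration.}
For a set $F$ of triples, let $Y_d(F)$ be the average number of triples from $F$ in the configurations at depth $d$. Thus $Y_{d^*}(F)=\sum_{e\in F}\hat y_e$ and $Y_0(F)=|\Pi\cap F|$.

Condition on depth $d+1$ and on the deletions at depth $d$. Then $Y_d(F)$ is a sum of independent variables in $[0,2K_d2^{-d}]$, and its mean is at most $Y_{d+1}(F)$. If this mean is at most some $V\ge B$, Chernoff's bound shows that $Y_d(F)$ deviates from it by more than $V/K_d$ with probability at most
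\[
2\exp\Bigl(-\frac{2^dV}{6K_d^3}\Bigr)\le2\exp\bigl(-\Omega(\gamma^3B)\bigr)\le n^{-15}.
\]
Here we used $\inf_d2^d/(d+1)^6>0$ and~\eqref{eq:supply}.

First let $F$ be the set of triples of type $t$, and let $V=B_t$. As long as no large deviation occurs, each level adds at most $B_t/K_d$. All means then stay below $B_t$, and $\ell_t(\Pi)\le(1-19\gamma)B_t+\gamma B_t$.

Next let $F$ be the set of all triples, and let $V=n$. Each merge at depth $d$ deletes at most $2n/K_d+1$ edges. The conditional mean of $Y_d(F)$ is therefore at least $Y_{d+1}(F)-n/K_d-1/2$. If no large deviation occurs, then
\[
|\Pi|\ \ge\ \sum_e\hat y_e-2\gamma n-d^*/2\ \ge\ \sum_e\hat y_e-3\gamma n .
\]
A union bound over the $\tau+1$ sets and the $d^*$ levels completes the proof.
\end{proof}

\end{document}
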